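# Exactly Dominant-Strategy Quantized Mechanisms for Convex Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vickrey-Clarke-Groves (VCG) mechanism for divisible resources needs infinitely many bits, and rounding its bids leaves truthful reporting only approximately dominant. We show that exact dominance can be kept. Let $N$ agents each consume $d$ divisible resources, subject to any compact, convex, downward-closed capacity region. Let their utilities be concave, nondecreasing and bounded by one. We give a deterministic, one-round, exactly dominant-strategy mechanism with welfare at least $(1-\epsilon)\mathrm{OPT}-\delta$. For fixed $d$, each agent sends $\epsilon^{-3d}\,\mathrm{polylog}(N/\epsilon\delta)$ bits, whatever the region.

Three further results assume that marginal utilities lie between known positive constants. For $d=1$, efficiency $1-\epsilon$ needs only $O(\epsilon^{-1}\log\log N)$ bits, and this dependence on $N$ is optimal. For $d\ge2$, deterministic one-round dominant-strategy mechanisms need $\Omega(\epsilon^{-(d-1)})$ bits, although $O(\epsilon^{-d/2})$ bits give approximate dominance with two agents. Finally, such mechanisms cannot approach efficiency for two goods with any finite number of bits unless they leave some resource unallocated.

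## 1 Introduction

A network operator who divides capacity among users needs to learn what that capacity is worth to them. The users may misreport, and they have only a finite control channel on which to report. Each difficulty has a standard remedy. This paper asks whether both can be overcome at once.

The remedy for misreporting is the VCG mechanism, which is efficient and dominant strategy incentive compatible (DSIC) [1]. Its messages are entire utility functions. Kelly's mechanism [2] and its VCG-style variants [3, 4] shorten each message to one real number, but their guarantees hold at an equilibrium rather than in dominant strategies.

The remedy for a finite channel is quantization. When each agent's private information is a single number, quantization is compatible with dominant strategies [5, 6]. For richer utilities, the usual approach is to run VCG over a finite set of allocations [7]. For one multi-unit good with decreasing marginal values, Dobzinski, Ron and Vondrák [8] obtain efficiency $1-\epsilon$ in dominant strategies from $\mathrm{poly}(N,1/\epsilon)$ value queries. Such queries must be answered exactly. It is also known that incentives can raise the communication needed to implement a given allocation rule [8, 9].

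The closest work is that of Ge and Berry, for a single link [10] and for polymatroids [11]. They quantize the resource, which preserves DSIC, and then quantize the bids, which does not. Their mechanism with finitely many bits therefore has only approximately dominant strategies. In addition, their efficiency bound needs order $N/\epsilon$ divisions, each agent consumes one resource, and the region must be a polymatroid. The last condition excludes general routed networks and many wireless capacity regions. We remove all four limitations.

Our results are as follows.

- For every compact, convex, downward-closed region and bounded concave nondecreasing utilities, we construct a deterministic DSIC mechanism with finite messages and welfare at least $(1-\epsilon)\mathrm{OPT}-\delta$. Resources may be complements or substitutes. For fixed $d$, the message length is polylogarithmic in $N$, and on explicitly given polytopes the mechanism runs in polynomial time (Theorem 2).
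- With one resource per agent and bounded marginal utilities, as in [11], $O(\epsilon^{-1}\log\log N)$ bits suffice on every such region (Theorem 3).
- With two goods, a deterministic DSIC mechanism with finite messages that always allocates everything loses a constant fraction of the welfare (Theorem 1).
- For deterministic one-round DSIC mechanisms, the exponent of $1/\epsilon$ must grow linearly with $d$ (Theorem 4). For two agents and $d\ge3$, exact dominance costs polynomially more than approximate dominance. We also give lower bounds in terms of $N$ (Theorem 5).

The mechanism offers each agent a finite menu of bundles at rounded VCG prices and gives her an entry that she likes best. Incentives are then immediate, and the difficulty is to make the separate choices fit together. We shrink the bundles slightly by a strictly concave map. This forces every agent's choice to lie near her part of one common feasible point.

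Several ingredients have precedents. The use of menus is the taxation principle [1], and the compatibility of separate menu choices is the central issue in [12]. Discounting allocations and optimizing over the discounted range appears in the randomized mechanisms of [13, 14]. Withholding resources for incentive reasons appears in [15]. Our messages consist of integer parts and the order of fractional parts, an encoding used for timed automata [16].

Sect. 2 sets up the model. Sect. 3 gives the general mechanism and Sect. 4 the mechanism for one resource. Sect. 5 proves the lower bounds, and Sect. 6 concludes.

*Notations:* Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|x|$ is the $\ell_1$ norm. We write $\lfloor a\rfloor_\Delta$ and $\lceil a\rceil_\Delta$ for $a$ rounded down and up to a multiple of $\Delta$. The subscript $-n$ refers to all agents but $n$. The symbol $\log$ means $\log_2$.

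## 2 Model and Background

### 2.1 Capacity Regions

Agent $n\in\{1,\dots,N\}$ receives a bundle $x_n\in\mathbb R_+^d$. Different agents' coordinates may refer to different physical resources, so $d$ does not limit the size of the network.

**Definition 1.** A *region* is a compact convex set $X\subset\mathbb R_+^{Nd}$ that is downward closed: if $x\in X$ and $0\le y\le x$, then $y\in X$.

Polymatroids are regions, as are the bounded sets $\{x\ge0:Ax\le b\}$ with $A,b\ge0$. Let $c_{nj}=\max_{x\in X}x_{nj}$, which we take to be positive.

### 2.2 Social Welfare Maximization Problem

The optimal welfare is $\mathrm{OPT}=\max_{x\in X}\sum_nu_n(x_n)$. The first assumption below holds throughout. Each result also uses one of the other two.

**Assumption 1.** The utility $u_n$ is private. It is concave and nondecreasing on $\prod_j[0,c_{nj}]$, with $u_n(0)=0$. An agent's payoff is her utility minus her payment.

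**Assumption 2.** The scale of the utilities is known: $u_n\le1$.

**Assumption 3.** All marginal utilities lie in a known interval $[\beta,\alpha]$, where $0<\beta<\alpha$.

Assumption 3 is the one made in [11]. Assumption 2 also admits Leontief utilities and utilities with infinite slope at zero. The *efficiency* of a mechanism is the worst-case ratio of its welfare to OPT.

### 2.3 Mechanisms with Finite Messages

**Definition 2.** In a *$B$-bit mechanism*, the agents simultaneously send messages from sets of size at most $2^B$. A deterministic rule maps every message profile to an allocation in $X$ and to payments. The mechanism is *DSIC* if each utility is assigned a message, called truthful, that maximizes its payoff against all messages of the other agents.

Welfare is evaluated at truthful messages. A mechanism is *individually rational* if truthful agents always have nonnegative payoff.

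Once the other messages are fixed, the pairs of bundle and payment that an agent can obtain form her *menu*. A mechanism is DSIC exactly when the truthful message selects a best entry from every menu.

### 2.4 Rounded VCG

The rounded VCG mechanism of [11] asks for marginal values in multiples of a monetary unit and runs VCG on these bids. An agent who is nearly indifferent between two bundles may be given the worse one. A smaller unit reduces her regret but does not remove it.

## 3 Quantizing VCG for Convex Environments

We first show that, with several resources, no change of payments or of quantizer can repair a mechanism that hands out everything. The argument is in the spirit of Roberts' theorem [17]. Here and in Sect. 5, put $c=(\alpha+\beta)/2$ and $s=(\alpha-\beta)/2$.

**Theorem 1.** *Let two agents share one unit of each of two goods, under Assumptions 1 and 3. For every finite $B$, a DSIC $B$-bit mechanism that always allocates both goods completely has efficiency at most $1-s/(32\alpha)$.*

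*Proof.* Suppose the efficiency is higher. Since $\mathrm{OPT}\le2\alpha$, the welfare loss is always below $s/16$.

Give agent 1 a linear utility $p\cdot x$ with $p\in(\beta,\alpha)^2$. Give agent 2 the utility $w_t(y)=t|y|+\phi(y)$, where $|t-c|\le s/2$. Here $\phi$ is smooth and strongly concave, with partial derivatives at most $s/8$ in absolute value. Agent 1's bundle $x$ then satisfies
$$p_j\ge t+s/4\ \Rightarrow\ x_j>\tfrac12,\qquad p_j\le t-s/4\ \Rightarrow\ x_j<\tfrac12.\tag{1}$$

Agent 2 has finitely many possible bundles and payments. Say that two distinct bundles $a,b$ *tie* at $t$ if $w_t(a)-w_t(b)$ is a difference of two possible payments. By strong concavity, the values of $\phi$ at these bundles can be perturbed independently. After a generic perturbation, ties occur at only finitely many $t$, none of them an endpoint, and only one pair ties at each.

Fix $p^0$ within $s/100$ of $(c,c)$ such that agent 1 has a unique best bundle in every menu. By (1), her bundle at $p^0$ differs at the two endpoints of the range of $t$. It therefore differs at two tie-free values $t<t'$ with at most one tie between them. Agent 2's bundle changes as well, so there is such a tie, say between $a$ and $b$ with $|a|<|b|$.

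Against any message of agent 1, passing from $t$ to $t'$ either leaves agent 2's bundle unchanged or changes it from $a$ to $b$. Hence, for every $p$, agent 1's two bundles $x(p),x'(p)$ are either equal or are $\mathbf1-a$ and $\mathbf1-b$.

Let $U(p)$ and $U'(p)$ be her payoffs against $w_t$ and $w_{t'}$. These are continuous piecewise affine functions, with gradients $x(p)$ and $x'(p)$ almost everywhere. Thus $U-U'$ has gradient $0$ or $b-a$ almost everywhere, and so it is constant along chords of the square orthogonal to $b-a$.

Its gradient is $b-a$ near $p^0$, and hence on a whole strip around the chord through $p^0$. So $x(p)=\mathbf1-a$ almost everywhere on that strip. For some $j$, the strip contains an open set on which $p_j>c+3s/4$ and another on which $p_j<c-3s/4$. This contradicts (1). ∎

The mechanism must therefore be allowed to withhold resources. We next show how to use a small amount of such slack.

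### 3.1 Bundle Construction

Rescale the coordinates so that every $c_{nj}=1$. Then $X\subseteq[0,1]^{Nd}$, and by convexity $\frac1{Nd}\mathbf1\in X$. Given rational $\epsilon,\delta\in(0,\frac12]$, set
$$\gamma=\frac\epsilon6,\qquad L=\Big\lceil\log\frac{Nd}\gamma\Big\rceil+1,\qquad q=\Big\lceil\frac{dL}\gamma\Big\rceil,\qquad r=\Big(1+\frac{\gamma^2}{72q^2}\Big)^q.$$
Note that $\gamma^2/(144q)\le\ln r\le\gamma^2/(72q)$.

Let $K$ be the least integer for which $\ell:=r^{-K}\le\gamma/(Nd)$. Then $\ln(1/\ell)\le L$ and $K=O(dL^2/\epsilon^3)$. Define a box, a grid, a reserve price and a monetary unit by
$$D=[\ell,1]^d,\qquad Z=\{1,r^{-1},\dots,r^{-K}\}^d,\qquad\tau=\frac\delta{2Nd},\qquad\Delta=\frac{\tau(r-1)\ell}3.$$
The grid has $M=(K+1)^d$ points.

An agent who pays for the nominal bundle $z\in D$ receives the slightly smaller bundle $\psi(z)$, where
$$\psi_j(z)=(1-2\gamma)\,z_j^{\,1-d/q}\prod_{i\ne j}z_i^{1/q}.$$

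**Lemma 1.** *Each $\psi_j$ is concave and nondecreasing on the positive orthant, and $\psi(\theta z)\ge\theta\psi(z)$ for $0<\theta\le1$. For $z\in D$,*
$$(1-3\gamma)z\le\psi(z)\le e^{-\gamma}z.$$

*Proof.* The exponents in $\psi_j$ are all at least $1/q$ and sum to $1-1/q$. This gives the first sentence. For $z\in D$,
$$\ln\frac{\psi_j(z)}{(1-2\gamma)z_j}=\frac1q\Big(\sum_{i\ne j}\ln z_i-d\ln z_j\Big)\in[-\gamma,\gamma],$$
which gives the bounds. ∎

The next lemma is the reason for using $\psi$. Between two distant nominal bundles there is a grid point that uses less than their average and delivers at least their average.

**Lemma 2.** *Let $z,z'\in D$ satisfy $|\ln(z_i/z_i')|>\gamma$ for some $i$, and let $m=(z+z')/2$. Then there is $\hat z\in Z$ with*
$$\hat z\le m,\qquad\tau|\hat z|\le\tau|m|-3\Delta,\qquad\psi(\hat z)\ge\tfrac12\big(\psi(z)+\psi(z')\big).$$

*Proof.* Round each coordinate of $m$ down to the grid, and lower coordinate $i$ by one further step. This is possible because $m_i\ge\ell e^{\gamma/2}\ge\ell r$. The extra step has length at least $(r-1)\ell$, which gives the first two claims. Since $\hat z\ge r^{-2}m$, Lemma 1 gives
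$$\psi(\hat z)\ge r^{-2}\psi(m)\ge\Big(1-\frac{\gamma^2}{36q}\Big)\psi(m).\tag{2}$$

Write $z_k=m_k(1+t_k)$ and $z_k'=m_k(1-t_k)$. Then $|t_i|\ge\tanh(\gamma/2)\ge\gamma/3$. Fix $j$, and let $a_1,\dots,a_d$ be the exponents of $\psi_j$ with the $i$th reduced by $1/q$. These are nonnegative and sum to $1-2/q$. The weighted arithmetic-geometric mean inequality gives
$$\frac{\psi_j(z)}{\psi_j(m)}=\big(\sqrt{1+t_i}\big)^{2/q}\prod_k(1+t_k)^{a_k}\le\frac2q\sqrt{1+t_i}+\sum_ka_k(1+t_k).$$
The same holds for $z'$ with $-t$ in place of $t$. Averaging the two and using $\sqrt{1+t_i}+\sqrt{1-t_i}\le2-t_i^2/4$, we get
$$\frac{\psi_j(z)+\psi_j(z')}{2\psi_j(m)}\le1-\frac{t_i^2}{4q}\le1-\frac{\gamma^2}{36q}.$$
Together with (2), this proves the third claim. ∎

### 3.2 Rounded Menu Mechanism

A message consists of a bid $b_n(z)\in\Delta\mathbb Z\cap[0,1]$ for each $z\in Z$, together with a ranking of $Z$. The truthful message bids
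$$b_n(z)=\lfloor u_n(\psi(z))\rfloor_\Delta$$
and ranks the points by decreasing remainder $u_n(\psi(z))-b_n(z)$, breaking ties in a fixed order.

Call a bid vector *admissible* if some concave nondecreasing function $v$ on $[0,1]^d$ satisfies $b_n\le v\circ\psi\le b_n+\Delta$ on $Z$. Truthful bids are admissible, and so is the zero vector.

The mechanism works as follows.

- Collect the messages, and replace each inadmissible bid vector by zero.
- Let $F_n:D\to\mathbb R$ be the least concave function that is at least $b_n$ on $Z$.
- For $z\in D$, define
$$W_n(z)=\max\Big\{\sum_{k\ne n}\big(F_k(z_k)-\tau|z_k|\big):(z,z_{-n})\in X\cap D^N\Big\},$$
where $\max\emptyset=-\infty$. Put
$$P_n(z)=W_n(\ell\mathbf1)-W_n(z)+\tau(|z|-d\ell).$$
- Price each $z\in Z$ at $\pi_n(z)=\lfloor P_n(z)\rfloor_\Delta$. Points with infinite price are unavailable.
- Let $\bar z_n$ be the highest-ranked maximizer of $b_n-\pi_n$ on $Z$. Give agent $n$ the bundle $\psi(\bar z_n)$ and charge her $\pi_n(\bar z_n)$.

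Because $X$ is convex and downward closed, $W_n$ is concave and nonincreasing. It is finite at $\ell\mathbf1$. Hence $P_n$ is convex and nonnegative, with $P_n(\ell\mathbf1)=0$.

### 3.3 Incentive and Feasibility Analysis

**Proposition 1.** *Against any messages of the others, the truthful message maximizes an agent's payoff, and this payoff is nonnegative.*

*Proof.* The prices $\pi_n$ do not depend on agent $n$'s message. Every message therefore gives her the payoff $u_n(\psi(z))-\pi_n(z)$ for some $z\in Z$. In terms of her truthful bids, this equals
$$\big[b_n(z)-\pi_n(z)\big]+\big[u_n(\psi(z))-b_n(z)\big].$$
The first term is a multiple of $\Delta$, and the second lies in $[0,\Delta)$. Maximizing the first and breaking ties by the second thus maximizes the sum. The payoff is nonnegative because $\ell\mathbf1$ is free. ∎

The last step of the mechanism treats the agents separately, so we must prove that their bundles fit in $X$. Let $z^*$ maximize
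$$\sum_n\big(F_n(z_n)-\tau|z_n|\big)\quad\text{over }X\cap D^N.\tag{3}$$

**Proposition 2.** *For every message profile and every $n$, we have $e^{-\gamma}z_n^*\le\bar z_n\le e^\gamma z_n^*$. The allocation therefore lies in $X$.*

*Proof.* Let $v$ witness the admissibility of $b_n$, and put $f=v\circ\psi$ and $g=f-P_n$. The function $f$ is concave, so $F_n\le f$ on $D$. On $Z$ we have $F_n\ge b_n\ge f-\Delta$.

By (3), the point $z_n^*$ maximizes $F_n-P_n$ on $D$. Hence
$$g(z_n^*)\ge(F_n-P_n)(z_n^*)\ge(F_n-P_n)(\bar z_n)\ge g(\bar z_n)-\Delta.\tag{4}$$
For every $z\in Z$, the choice of $\bar z_n$ gives
$$g(z)\le b_n(z)-\pi_n(z)+\Delta\le b_n(\bar z_n)-\pi_n(\bar z_n)+\Delta\le g(\bar z_n)+2\Delta.\tag{5}$$

Suppose the stated bounds fail, and apply Lemma 2 to $\bar z_n$ and $z_n^*$. Since $v$ is concave and nondecreasing,
$$f(\hat z)\ge\tfrac12\big(f(\bar z_n)+f(z_n^*)\big).$$
Since $W_n$ is nonincreasing and $P_n$ is convex,
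$$P_n(\hat z)\le P_n(m)-3\Delta\le\tfrac12\big(P_n(\bar z_n)+P_n(z_n^*)\big)-3\Delta.$$
Combining these with (4) gives $g(\hat z)\ge g(\bar z_n)+\frac52\Delta$, which contradicts (5).

By Lemma 1, $\psi(\bar z_n)\le e^{-\gamma}\bar z_n\le z_n^*$ for every $n$. Since $z^*\in X$, the allocation is in $X$. ∎

Only agent $n$'s own rounding error enters this argument. The errors of the $N$ agents do not accumulate, which is why the grid can stay polylogarithmic in $N$.

### 3.4 Efficiency Analysis

**Theorem 2.** *Under Assumptions 1 and 2, on every region, the rounded menu mechanism is DSIC and individually rational, and its payments are nonnegative. Its welfare is at least $(1-\epsilon)\mathrm{OPT}-\delta$. For an absolute constant $C$, each agent sends at most*
$$\Big(\frac{Cd\log^2(Nd/\epsilon)}{\epsilon^3}\Big)^{d}\log\frac{Nd}{\epsilon\delta}$$
*bits. If $d$ is fixed and $X$ is given by rational linear inequalities, the outcome is computable in time polynomial in their encoding length, $N$, and the parameters $1/\epsilon$ and $\log(1/\delta)$ together with the encoding lengths of $\epsilon$ and $\delta$.*

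*Proof.* Propositions 1 and 2 give the incentive properties and feasibility.

For the welfare, note that $u_n(\theta x)\ge\theta u_n(x)$ for $\theta\in[0,1]$. Proposition 2 and Lemma 1 then give
$$u_n(\psi(\bar z_n))\ge e^{-\gamma}u_n(\psi(z_n^*))\ge(1-\gamma)F_n(z_n^*).\tag{6}$$

Let $x$ be an optimal allocation. Because $\ell\le\gamma/(Nd)$, the point $(1-\gamma)x+\ell\mathbf1$ lies in $X\cap D^N$. Round it down to $y\in Z^N$. Then $y\in X$ and $y\ge(1-\gamma)^2x$, so $\psi(y_n)\ge(1-5\gamma)x_n$. It follows that
$$F_n(y_n)\ge(1-5\gamma)u_n(x_n)-\Delta.$$
Comparing $z^*$ with $y$ in (3),
$$\sum_nF_n(z_n^*)\ge(1-5\gamma)\mathrm{OPT}-N\Delta-\tau Nd\ge(1-5\gamma)\mathrm{OPT}-\delta.$$
With (6) and $\gamma=\epsilon/6$, this is the welfare bound.

There are at most $(1+1/\Delta)^M M!$ messages. The bit count follows from $M=(K+1)^d$ and $\log(1/\Delta)=O(\log(Nd/\epsilon\delta))$.

Finally, $r$ is the $q$th power of a rational number, so all points of $Z$ and $\psi(Z)$ are rational and of polynomial length. Each $c_{nj}$ is the value of a linear program. So is each $W_n(z)$, with the other agents' convex weights on $Z$ as variables. Admissibility is also a linear program: it asks for values $v_z\in[b_n(z),b_n(z)+\Delta]$ and vectors $\mu_z\ge0$ such that
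$$v_{z'}\le v_z+\mu_z\cdot(\psi(z')-\psi(z))\quad\text{for all }z,z'\in Z.$$
In all, $O(NM)$ linear programs of polynomial size are solved. ∎

**Corollary 1.** *Under Assumptions 1 and 3, with $d,\alpha,\beta$ fixed, every region has a DSIC mechanism with efficiency at least $1-\epsilon$ in which each agent sends $O(\epsilon^{-3d}\log^{2d+1}(N/\epsilon))$ bits.*

*Proof.* In the original units, let $\bar c=\max_{n,j}c_{nj}$. Then $u_n\le\alpha d\bar c$ and $\mathrm{OPT}\ge\beta\bar c$. Measure money in units of $\alpha d\bar c$, and apply Theorem 2 with $\epsilon/2$ and with $\delta$ within a factor of two below $\epsilon\beta/(2\alpha d)$. ∎

For structured utilities, the exponential dependence of the message length on $d$ disappears.

**Corollary 2.** *If the utilities are also known to be linear, the incentive and welfare guarantees of Theorem 2 hold with $O(d^2\log(Nd/\epsilon\delta))$ bits per agent. If they are known to be additively separable, they hold with $\mathrm{poly}(d,1/\epsilon,\log N,\log(1/\delta))$ bits.*

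*Proof.* The truthful message is determined by the signs of the quantities
$$u(\psi(z))-i\Delta\qquad\text{and}\qquad u(\psi(z))-u(\psi(z'))-i\Delta,$$
for $z,z'\in Z$ and integers $|i|\le1+1/\Delta$. There are $H=O(M^2/\Delta)$ of these. If the vectors $(u(\psi(z)))_{z\in Z}$ lie in a linear space of dimension $k$, at most $(2H+1)^k$ sign patterns occur. Keep only the corresponding messages.

Linear utilities have $k\le d$. For separable utilities, note that $\psi_j(z)$ depends only on $z_j$ and $\prod_iz_i$. It therefore takes at most $(K+1)(dK+1)$ values, and $k\le d(K+1)(dK+1)$. ∎

*Remark 1:* Corollary 2 also applies to indivisible goods if lotteries are allowed. In a combinatorial auction, take an agent's coordinates to be her probabilities of winning each nonempty package. The achievable vectors form a region, and expected utility is linear. For bounded valuations, this gives nearly optimal welfare from finite messages, with exact truthfulness in expectation.

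## 4 One Resource per Agent

We now return to the utility model of [11], with $d=1$ and Assumption 3, but keep an arbitrary region. Here the map $\psi$ and the ranking are unnecessary, and rounding marginal values down is exactly dominant. We work in the original units and write $c_n$ for $c_{n1}$.

Set $\gamma=\epsilon\beta/(6\alpha)$ and $\Delta=\gamma\alpha$. Let $M$ be the least integer with $(1+\gamma)^M\ge N+1$. Divide $[0,c_n]$ into $M$ cells at the points
$$g_{nk}=c_n\min\Big\{1,\frac{(1+\gamma)^k-1}N\Big\},\qquad k=0,\dots,M.$$
Let $s_{nk}$ be the average slope of $u_n$ on the $k$th cell $[g_{n,k-1},g_{nk}]$.

- Each agent sends a nonincreasing sequence $b_{n1},\dots,b_{nM}$ in $\Delta\mathbb Z\cap[0,\alpha]$. The truthful bids are $b_{nk}=\lfloor s_{nk}\rfloor_\Delta$.
- Let $F_n$ be the piecewise linear function with these slopes and $F_n(0)=0$. Let $x^*$ be the unique maximizer of $\sum_n(F_n(x_n)-\Delta x_n^2/c_n)$ over $X$.
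- Give agent $n$ the cells that lie entirely within $[0,x_n^*]$.
- For cell $k$, charge her the unit price $\pi_{nk}=\lceil C_n'(g_{nk}-)\rceil_\Delta$. Here $C_n'(\cdot-)$ is the left derivative, possibly infinite at $c_n$, of
$$C_n(t)=\frac{\Delta t^2}{c_n}-\max\Big\{\sum_{i\ne n}\Big(F_i(x_i)-\frac{\Delta x_i^2}{c_i}\Big):(t,x_{-n})\in X\Big\}.$$

**Theorem 3.** *Let $d=1$ and $N\ge4$, under Assumptions 1 and 3 with $\alpha,\beta$ fixed. On every region, this mechanism is DSIC and individually rational, has nonnegative payments, and has efficiency at least $1-\epsilon$. Each agent sends $O(\epsilon^{-1}\log\log N)$ bits.*

*Proof.* The function $C_n$ is strictly convex and nondecreasing, and it does not depend on agent $n$'s bids. The point $x_n^*$ maximizes $F_n-C_n$. Hence $x_n^*\ge g_{nk}$ if and only if $b_{nk}\ge C_n'(g_{nk}-)$, that is, $b_{nk}\ge\pi_{nk}$. For truthful bids this is equivalent to $s_{nk}\ge\pi_{nk}$.

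Whatever she bids, the agent receives an initial segment of cells. Each cell contributes $s_{nk}-\pi_{nk}$ times its length to her payoff. Truthful bidding collects exactly the nonnegative contributions, so it is dominant and individually rational.

Let $S=\max_{x\in X}\sum_nx_n$. Then $\mathrm{OPT}\ge\beta S$ and $\sum_nc_n/N\le S$. A cell containing $x_n$ has length at most $\gamma(x_n+c_n/N)$. Rounding any point of $X$ down to cell endpoints therefore loses at most $2\alpha\gamma S$ in welfare. Rounding the slopes loses at most $\Delta S$ more, so
$$0\le\sum_n\big(u_n(x_n)-F_n(x_n)\big)\le3\alpha\gamma S\qquad\text{on }X.$$
The quadratic term totals at most $\alpha\gamma S$, and rounding $x^*$ down costs at most $2\alpha\gamma S$. The total loss is at most $6\alpha\gamma S\le\epsilon\,\mathrm{OPT}$.

With $J=\lfloor1/\gamma\rfloor$, there are $\binom{M+J}J\le(e(1+M/J))^J$ messages. Since $M/J=O(\log N)$, the bit count follows. ∎

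## 5 Lower Bounds on Communication

### 5.1 Dependence on the Accuracy

Exact dominance makes a message reveal features of the utility that are too small to matter for welfare. The next proof counts such features.

**Theorem 4.** *Fix $d\ge2$, $\alpha$ and $\beta$. Let $N\ge2$ agents share one unit of each of $d$ goods, under Assumptions 1 and 3. Every DSIC $B$-bit mechanism with efficiency at least $1-\epsilon$ has $B=\Omega(\epsilon^{-(d-1)})$ as $\epsilon\to0$.*

*Proof.* The welfare loss is always at most $\alpha d\epsilon$. Partition $[0,1]^d$ into cubes of side $\sigma$, where $32\alpha d\epsilon/s\le\sigma\le64\alpha d\epsilon/s$. For a cube $Q$ with center $z_Q$, let $I_Q$ be the segment with endpoints $z_Q^\pm=z_Q\pm\frac\sigma4e_1$.

Agents $3,\dots,N$ have utility $\beta|x|$. Up to an additive constant, agent 2 has one of the utilities
$$w_Q(y)=c|y|-s\,\mathrm{dist}(\mathbf1-y,I_Q),$$
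where distances are in $\ell_1$.

Fix a smooth function $\phi$, compactly supported in $(-\frac12,\frac12)^d$, that equals $1$ within distance $\frac18$ of $e_1/4$ and $0$ within distance $\frac18$ of $-e_1/4$. For $|t|\le s/2$ and bits $\xi=(\xi_Q)$, give agent 1 the utility
$$u_{t,\xi}(x)=c|x|+t\,e_1\!\cdot x-\frac s{16}\|x\|_2^2+\kappa\sigma^2\sum_Q\xi_Q\,\phi\Big(\frac{x-z_Q}\sigma\Big).$$
For a small $\kappa>0$ depending only on $d$ and $s$, this function is concave, and the sum of its last two terms has partial derivatives at most $s/4$ in absolute value. All these utilities satisfy Assumptions 1 and 3.

Against $w_Q$, the best welfare given that agent 1 receives $x$ is $u_{t,\xi}(x)+w_Q(\mathbf1-x)$. Moving $x$ to the nearest point of $I_Q$ raises this by at least $s/4$ per unit of distance. If $t=\pm s/2$, so does moving on to $z_Q^\pm$. Her bundle is therefore within $\sigma/8$ of $I_Q$, and so lies in $Q$. For $t=\pm s/2$ it is within $\sigma/8$ of $z_Q^\pm$.

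Her payoff against $w_Q$ is thus the maximum over the menu entries whose bundle lies in $Q$. It depends on $\xi$ only through $i=\xi_Q$, and we denote it by $V_{Q,i}(t)$. This function is continuous and piecewise linear. Wherever it is differentiable, its derivative is the first coordinate of her bundle.

By the choice of $\phi$, the difference $V_{Q,1}-V_{Q,0}$ equals $0$ at $t=-s/2$ and $\kappa\sigma^2$ at $t=s/2$. Its derivative is at most $\sigma$ in absolute value. So the two derivatives exist and differ on a set of $t$ of measure at least $\kappa\sigma$.

There are $\sigma^{-d}$ cubes, and $t$ ranges over an interval of length $s$. Some $t$ therefore lies in these sets for at least $\kappa\sigma^{1-d}/s$ cubes. Fix this $t$. Two utilities $u_{t,\xi}$ that differ at one of these cubes $Q$ receive different bundles against $w_Q$, so they send different messages. Hence $B\ge\kappa\sigma^{1-d}/s$. ∎

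*Remark 2:* Bronshtein's theorem [18] states that a uniformly bounded, uniformly Lipschitz family of concave functions on $[0,1]^d$ has an $\eta$-net of size $\exp(O(\eta^{-d/2}))$ in the supremum norm. Let two agents each report a nearest element of such a net, and run VCG on the reports. This reporting is dominant up to $2\eta$ and loses at most $4\eta$ in welfare. Passing from approximate to exact dominance therefore raises the exponent from at most $d/2$ to at least $d-1$.

### 5.2 Dependence on the Number of Agents

**Theorem 5.** *Consider the single link $\sum_nx_n\le1$. The following hold for every $B$-bit mechanism with prescribed strategies, whether or not it is DSIC.*

*(a) Under Assumptions 1 and 2, the guarantee $(1-\epsilon)\mathrm{OPT}-\delta$ with $\epsilon,\delta\le1/20$ requires $B\ge\lfloor\log_{64}(N/2)\rfloor$.*

*(b) Under Assumptions 1 and 3, efficiency above $1-(\alpha-\beta)/(4\alpha)$ requires $2^B\ge\lfloor\log_{16}(N/2)\rfloor$.*

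*Proof.* In a family of $T>2^B$ utilities, each agent sends the same message for some two members. At least $N/T^2$ agents do so for the same pair $u,u'$. Take two groups of $k$ such agents, and give $u$ to one group and $u'$ to the other. Exchanging the groups' utilities does not change the allocation.

(a) Let $R=\lfloor\log_{64}(N/2)\rfloor$ and suppose $B<R$. Use the $2^R$ utilities
$$\sum_{l=1}^R\xi_l\,4^l\min\{x,16^{-l}\},\qquad\xi\in\{0,1\}^R.$$
Let $l$ be the first index at which $u$ and $u'$ differ, with $\xi_l=1$ for $u$. Take $k=16^l$, which is possible since $N/4^R\ge2\cdot16^R$. Give all other agents zero utility.

By concavity, the average welfare over the two profiles is at most $A=k(u+u')(\frac1{2k})$, and $A\le2\cdot4^l$. On $[\frac1{4k},\frac3{4k}]$ both functions are affine, and their slopes differ by $4^l$. Hence $\mathrm{OPT}\ge A+4^l/4$ in both profiles. One of them loses at least $\max\{1,\mathrm{OPT}/9\}$, which violates the guarantee.

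(b) Let $R=\lfloor\log_{16}(N/2)\rfloor$ and suppose $2^B<R$. Use the utilities
$$u_l(x)=\beta x+(\alpha-\beta)\min\{x,4^{-l}\},\qquad l=1,\dots,R.$$
If the pair is $u_l,u_{l'}$ with $l<l'$, take $k=4^l$, which is possible since $N/R^2\ge2\cdot4^R$. Give all other agents the utility $\beta x$. Then $\mathrm{OPT}=\alpha$.

One group receives at most half of the link. In the profile where that group has $u_l$, the welfare is at most $\beta+(\alpha-\beta)(\frac12+\frac14)$, which violates the guarantee. ∎

### 5.3 Discussion

For a network designer in the setting of [11], Theorems 3 and 5(b) determine how messages must grow with the population. At any fixed, sufficiently small efficiency loss, $\Theta(\log\log N)$ bits per agent are necessary and sufficient in the worst case over regions. Neither exact dominance nor the number of links changes this rate.

For several resources the bounds do not match. With $d\ge2$ fixed, the optimal exponent of $1/\epsilon$ lies between $d-1$ and $3d$, and we have not determined it. Under Assumption 2, the dependence on $N$ lies between $\log N$ and $\log^{2d+1}N$. We also do not claim that the factor $1/\epsilon$ in Theorem 3 is optimal.

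## 6 Conclusion

For bounded concave utilities on any convex, downward-closed capacity region, finite messages, exactly dominant strategies and nearly optimal welfare can be achieved together. The mechanism is deterministic and takes one round. It withholds a small fraction of the resource, and with two goods some withholding is unavoidable. It remains open to find the optimal exponent of $1/\epsilon$ for several resources, and to decide whether $O(\log\log N)$ bits still suffice for several resources when marginal utilities are bounded.
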